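# On the Average-Case Expressivity of Recurrent Neural Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Neural Cascades (RNCs) with sign or tanh activation and positive recurrent weights recognise the star-free languages and no other regular language. In particular, they miss parity. Proofs of such limitations feed the network the same string over and over, so they say little about the inputs a network is likely to meet.

We ask whether repetition is the only thing that defeats a cascade, and we show that it is, up to polylogarithmic factors. A regular language that is not star-free needs $\Theta(T)$ sign neurons to be handled on all strings of length $T$. On random strings, $O(\log T)$ neurons suffice. On an arbitrary distribution of strings without $k$-th powers, $O(\log^2T+k\log T/\log k)$ neurons suffice, which is optimal for $k\ge\log T\log\log T$. Conversely, every distribution in which $k$-th powers are frequent forces about $k$ neurons for some small automaton. The constructions use no group neurons, negative recurrent weights or positional encodings.

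## Introduction

In a recurrent neural cascade, a neuron reads the input, its own state, and the states of earlier neurons. Knorozova and Ronca (2024a) showed that a sign or tanh neuron with a suitable positive weight behaves as a flip-flop, and that the regular languages recognised by cascades of such neurons are the star-free ones. To reach the other regular languages, they propose adding neurons that implement groups.

The need for groups shows on very particular inputs. A cascade of $d$ flip-flops settles after reading a string $d$ times, and then it cannot count further repetitions. However, a random bit string has to be about $2^d$ letters long before it contains such a repetition, and some infinite strings contain none. This suggests a question that appears not to have been asked: *on which input distributions can a small cascade do the work of an arbitrary automaton?*

**Our contribution.** We count the neurons needed to produce the correct output at each of the first $T$ steps, with high probability.

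- On random inputs, $O(\log T)$ neurons suffice for every regular function. We determine which functions need $\Theta(\log T)$ neurons on uniform inputs; all others need $O(1)$.
- Randomness of the input is not required. For every distribution on strings without $k$-th powers, $O(\log^2T+k\log T/\log k)$ neurons suffice. The second term is necessary, even for parity on a single string.
- For every distribution, the cost of simulating small automata is determined, up to polylogarithmic factors, by the largest exponent that occurs with noticeable probability.
- A small probability of error is essential. Being correct on all cube-free strings takes about $\sqrt T$ neurons.
- Dependence on $T$ is essential. Even with exact real arithmetic, a fixed tanh cascade with positive weights and continuous output is asymptotically uncorrelated with parity.

For example, 388 neurons compute the running parity of $10^9$ fair coin flips without a mistake, with probability at least $0.999$. Doing so on all inputs of that length requires $10^9-1$ sign neurons.

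The main body states the results and explains the ideas. The proofs are in the appendix.

## Part I: Background

Logarithms are to base two. The input alphabet $\Sigma$ is fixed and has at least two letters. We assume $T\ge2$ and $0<\epsilon\le1/2$, and we write $\lambda=\log(T/\epsilon)$.

### Automata

An automaton $A$ has a finite state set $Q$, an initial state $q^{\rm init}$, transitions $q\mapsto q\cdot a$, and an output function $\theta$. It implements the *regular function* $F(wa)=\theta(q^{\rm init}\cdot w,a)$. It is *canonical* if all states are reachable and no two are equivalent.

Each string $w$ induces a transformation $\tau(w)$ of $Q$. These transformations, composed from left to right, form the monoid $M_A$. We write $m=\lceil\log(|M_A|+1)\rceil$, so $m=O(1+|Q|\log|Q|)$.

A state $q$ is *periodic* if $q\cdot u\ne q$ and $q\cdot u^j=q$ for some string $u$ and some $j\ge2$. It is *essential* if it can be reached back from every state reachable from it. An automaton is group-free exactly when it has no periodic state (McNaughton and Papert 1971).

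*Parity* is the function on $\{a,b\}$ that returns the number of $a$'s modulo two.

### Recurrent Neural Cascades

On letter $a$, the $i$-th neuron of an RNC is updated as
$$x_i\leftarrow\alpha\big(w_ix_i+\phi_i(a,x_1,\dots,x_{i-1})\big).$$
The input functions $\phi_i$ and the output function are feedforward networks. All of them read the current letter and the states before the update.

A *flip-flop cascade* has components with values in $\{0,1\}$. At each step, component $i$ executes a *command*: set, reset, or read, which keeps the value. The command is a function of the letter and of components $1,\dots,i-1$. The output is a function of the letter and of all components. We use two known facts.

1. Every group-free automaton is equivalent to a flip-flop cascade (Krohn and Rhodes 1965).
2. Every flip-flop cascade with $d$ components is equivalent to an RNC with $d$ sign neurons, and to one with $d$ tanh neurons, with all $w_i>0$ (Knorozova and Ronca 2024a, Lemma 2, Propositions 3 and 4, and the proof of Theorem 3).

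Conversely, a sign neuron with positive weight acts on $\{-1,+1\}$ by non-decreasing maps, and these are the three commands. From now on *cascade* means flip-flop cascade.

Our upper bounds thus hold for sign and tanh neurons, and our lower bounds hold for sign neurons. The lower bounds also hold, up to a constant factor, for positive-weight tanh neurons rounded monotonically to any fixed precision. Indeed, the non-decreasing maps of a finite chain form a group-free automaton, so Fact 1 replaces each such neuron by a bounded number of flip-flops. Unlimited precision is treated in Theorem 7.

### Strings

A *$k$-th power* is a string $u^k$ with $u$ non-empty. A string is *$k$-power-free* if none of its factors (contiguous substrings) is a $k$-th power. A *run* in a sequence is a maximal block of equal consecutive elements.

Number the letters by distinct non-zero elements of a prime field $\mathbb F_p$. The *fingerprint* of $u=u_1\cdots u_n$ at $\zeta\in\mathbb F_p$ is $H_\zeta(u)=\sum_iu_i\zeta^{n-i}$ (Karp and Rabin 1987). Distinct strings of length at most $n$ give distinct polynomials of degree below $n$, so their fingerprints agree at fewer than $n$ points. Sending $u$ to the map $\xi\mapsto\zeta^{|u|}\xi+H_\zeta(u)$ is a morphism into the monoid of the $p^2$ affine maps of $\mathbb F_p$.

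## Part II: Our Framework

We first define the quantity we study. Then we give one tool for lower bounds and one for upper bounds.

### Tracking

**Definition 1.** A cascade *tracks* $F$ on $w$ if its output agrees with $F$ on every non-empty prefix of $w$. For a distribution $P$ on strings of length at most $T$, we write $\operatorname{size}(F,P,\epsilon)$ for the least number of components of a cascade that tracks $F$ with probability at least $1-\epsilon$.

The lower bounds rest on the observation that strings act on a cascade just as letters do.

**Lemma 1.** *The following hold in every cascade.*

*(a) A string acts on component $i$ as a command, which depends only on the string and on the starting values of components $1,\dots,i-1$.*

*(b) If $u_1,\dots,u_j$ induce the same transformation $f$ of the first $j$ components, then $u_1\cdots u_j$ takes these components to a fixed point of $f$. In particular, $u^i$ and $u^{i+1}$ act identically on them for all $i\ge j$.*

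### Pipelines

A *register* is a group of components that encodes a value from a finite set. At each step it is either kept or overwritten. The decision and the new value may depend on the letter and on the old values of earlier registers. Any sequence of registers is a cascade.

A register cannot multiply its own value by anything. It can, however, pass that value on when it is overwritten. Fix a finite monoid $M$ and a morphism $\eta:\Sigma^*\to M$ such that $\eta(w)$ determines $\tau(w)$. We call the elements of $M$ *tokens*.

**Definition 2.** A *stage* is a sequence of registers that receives at most one token and emits at most one token per step. What it emits is a function of what it receives and of the old values of its registers. Its registers determine a *content* $c\in M$, initially $1$, and every step satisfies
$$c_{\rm old}\cdot y_{\rm in}=y_{\rm out}\cdot c_{\rm new},$$
where an absent token counts as $1$. A *pipeline* is a sequence of stages. On letter $a$ the first stage receives $\eta(a)$, and every other stage receives what its predecessor emits in that step.

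**Lemma 2.** *A pipeline is a cascade. With a suitable output function, it tracks $F$ on every string on which its last stage emits no token.*

The task is therefore to thin out the stream of tokens until none is left.

### Three Stages

In the following stages, a register that holds a token starts with the special value *empty*.

A **delay** has one register. At each step it emits the stored token, if any, and stores the received token, or *empty* if there is none.

A **merger** has one register. Each received token $y$ comes with a *coin* in $\{0,1\}$, computed from the letter and from earlier registers.

- On coin 0, it emits the stored token, if any, and stores $y$.
- On coin 1, it emits its content times $y$, and becomes empty.

A **counter of capacity $r$** has a token register $Y$ followed by bits $z_1,\dots,z_r$, initially zero. Its content is $Y^n$, where $n=\sum_jz_j$. It acts only when it receives a token $y$, and then it does the following, using old values throughout.

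- It overwrites $Y$ with $y$ and $z_1$ with 1. For $j\ge2$, it overwrites $z_j$ with $z_{j-1}$ if $y=Y$, and with 0 otherwise.
- If $y\ne Y$ and $Y$ is not empty, it emits the *closing token* $Y^n$.
- If $y=Y$ and $n=r$, it emits the *overflow token* $Y$.

In both cases, the old value of $Y$ is the *base* of the emitted token.

**Lemma 3.** *Let $\beta=\lceil\log(|M|+1)\rceil$. Delays, mergers and counters are stages with $\beta$, $\beta$ and $\beta+r$ components.*

*A merger replaces each adjacent pair of tokens with coins $(0,1)$ by its product. It passes on all other tokens, except for a final token with coin 0.*

*For a run of length $\ell$, a counter emits $\max(\ell-r,0)$ overflow tokens, followed by a closing token unless the run is the last one.*

*On input $w$, every stream in a pipeline of these stages has the form $\eta(w_1),\dots,\eta(w_n)$, where the $w_i$ are non-empty and $w_1\cdots w_n$ is a prefix of $w$.*

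## Part III: Expressivity Results

### Unpredictable Inputs

Following Santha and Vazirani (1986), call a distribution on $\Sigma^T$ *$\delta$-unpredictable* if there is a map $\kappa:\Sigma\to\{0,1\}$ such that, given any prefix, the next letter has each value of $\kappa$ with probability at least $\delta$.

The uniform distribution is $\frac13$-unpredictable. If we take any fixed string and independently resample each letter uniformly with probability $\rho$, the result is $\frac\rho3$-unpredictable.

**Theorem 1.**

*(a) If $P$ is $\delta$-unpredictable and $(1-\delta/2)^nT\le\epsilon$, then $\operatorname{size}(F,P,\epsilon)\le2mn$ for every regular $F$. Hence $\operatorname{size}(F,P,\epsilon)=O(m\lambda/\delta)$.*

*(b) Let $P$ have independent letters in $\{a,b\}$, where $b$ has probability $\delta\in[T^{-1/4},1/2]$. Then $\operatorname{size}(\mathrm{parity},P,1/2)\ge\frac{\log T}{4\delta}-2$ for all large $T$.*

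The construction alternates delays and mergers, and uses the current letter as the coin of every merger. Because of the delay, the arrival of a token is decided before its coin is seen. Each merger then removes a fixed fraction of the tokens on average.

For uniform inputs we can classify all regular functions. We state the worst case alongside for comparison.

**Theorem 2.** *Let $A$ be the canonical automaton of $F$.*

*(a) Tracking $F$ on all strings of length $T$ takes $O(1)$ components if $A$ has no periodic state, and $\Theta(T)$ otherwise.*

*(b) Let $P$ be uniform on $\Sigma^T$, and let $\epsilon$ be a sufficiently small constant. Then $\operatorname{size}(F,P,\epsilon)$ is $O(1)$ if no essential state of $A$ is periodic, and $\Theta(\log T)$ otherwise.*

### Inputs without High Powers

A power-free string may contain no randomness at all. We therefore put the randomness in the weights, and derive the coins from the tokens.

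A *round* is a counter of capacity $r$ followed by a merger. The coin of a token is $g(Y)$, where $Y$ is its base and $g$ is a random affine function over $\mathbb F_2$ of the binary encoding of $Y$. The values of $g$ are uniform and pairwise independent.

**Lemma 4.** *Let a round receive a fixed stream with $R$ runs and at most $N$ tokens. Then it emits at most $N$ tokens, and the expected number of runs it emits is at most $\frac34R+2N/r$.*

Attaching fingerprints to the tokens ensures that $k$ equal consecutive tokens can only come from a $k$-th power. Giving every counter capacity $k$ would cost about $k\log T$ components. We save a factor of $\log k$ by using capacity about $\sqrt k$ in the rounds, and clearing the surviving runs with an occasional large counter.

**Theorem 3.** *Let $F$ be regular and $2\le k\le T+1$. There is a random cascade with*
$$O\!\left(\lambda\Big(m+\lambda+\frac{k}{\log k}\Big)\right)$$
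*components that tracks $F$ on each $k$-power-free string of length at most $T$ with probability at least $1-\epsilon$. Consequently, $\operatorname{size}(F,P,\epsilon)$ obeys the same bound for every distribution $P$ on such strings.*

The feedforward parts stay small. For a fixed automaton they only perform comparisons and arithmetic in $\mathbb F_2$, $\mathbb F_p$ and $M_A$, so they have Boolean circuits of size polynomial in the number of components.

One might hope that a single counter of capacity $k$ could serve repetitions of all lengths. It cannot: repetitions nested at different scales have to be paid for separately.

**Theorem 4.** *For $5\le k\le T$, there is a $k$-power-free string of length at most $T$ on which tracking parity requires at least $\dfrac{k\log T}{25\log k}$ components.*

So, for fixed $\epsilon$ and $\log T\log\log T\le k\le T$, the cost of parity on the hardest $k$-power-free distribution is $\Theta(k\log T/\log k)$. No fixed regular function costs more, up to a constant factor.

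### Arbitrary Inputs

Let $\operatorname{rep}(P,\epsilon)$ be the least $k\ge2$ such that a string drawn from $P$ contains a $k$-th power with probability at most $\epsilon$. The next theorem answers our question.

**Theorem 5.** *Let $P$ be any distribution on strings of length at most $T$, and let $k=\operatorname{rep}(P,\epsilon)$.*

*(a) Every regular $F$ has $\operatorname{size}(F,P,2\epsilon)=O(\lambda(m+\lambda+k/\log k))$.*

*(b) For some $p$ among the first $2\lceil\log T\rceil$ primes, the function $F(w)=|w|\bmod p$ has $\operatorname{size}(F,P,\epsilon/2)\ge k-2$.*

The automaton in (b) has $O(\log T\log\log T)$ states. Thus cascades of polylogarithmic size can replace all automata of polylogarithmic size precisely when the exponents in typical inputs are polylogarithmic.

## Necessary Conditions for Small Cascades

Our constructions allow a small probability of error, and they depend on $T$. Neither feature can be removed. First, forbidding errors raises the cost from polylogarithmic to polynomial.

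**Theorem 6.** *Fix $k\ge3$. Every regular function can be tracked on all $k$-power-free strings of length at most $T$ with $O(\sqrt{T\log T})$ components. There is a two-state automaton over five letters for which this requires more than $\sqrt{T/3}-1$ components.*

Second, real-valued states do not allow one network to serve every length. For an infinite string $a_1a_2\cdots$ over $\{a,b\}$, let $\chi_t$ be $+1$ if $a_1\cdots a_t$ has an even number of $a$'s, and $-1$ otherwise.

**Theorem 7.** *Consider an RNC of $d$ tanh neurons with non-negative recurrent weights, continuous input functions, and exact states $x_t\in[-1,1]^d$. Let $h:[-1,1]^d\times\{a,b\}\to\mathbb R$ be continuous. On independent uniform letters, almost surely*
$$\frac1T\sum_{t=1}^Th(x_{t-1},a_t)\,\chi_t\longrightarrow0.$$

A $\pm1$-valued output that is continuous on the closure of the reachable states extends to such an $h$, by the Tietze theorem. Its long-run accuracy on parity is therefore exactly one half.

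## Related Work

Giles et al. (1995), Kremer (1995) and Ring (1997) exhibit automata that recurrent cascade correlation cannot represent. The closest work to ours is that of Knorozova and Ronca (2024a), who identify the star-free languages. In a sequel (2024b), they bound the number of states that a cascade can represent in the presence of an identity letter. Related limitations of state-space models, and ways around them, appear in Sarrof, Veitsman and Hahn (2024), Grazzi et al. (2025), and Nowak, Cotterell and Boumasmoud (2026).

These results require correctness on all inputs. Lemma 1 and Theorem 2(a) are a quantitative form of the usual settling argument, and we do not claim that argument as new.

Hammer, Micheli and Sperduti (2005) show that cascade correlation is a universal approximator in probability. Sin'ya (2021) studies approximation in density by subclasses of the regular languages. Our results concern how the size must grow with the length, and how it depends on the distribution. Liu et al. (2023) simulate all automata by transformers of depth $O(\log T)$. They use positions to arrange the letters in a tree, whereas a cascade has to extract the tree from the input itself.

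Several ingredients are borrowed.

- Merging neighbours by coin flips is the random contraction of Miller and Reif (1985).
- Alternating such merges with the compression of runs comes from locally consistent parsing and recompression (Mehlhorn, Sundar and Uhrig 1997; Jeż 2016). Those algorithms count runs in binary. Flip-flops cannot, which is the source of the term $k\log T/\log k$.
- The main string in the proof of Theorem 4 is Sturmian. The link between such strings and bounded exponents is due to Mignosi (1989).
- Theorem 7 uses the principle that ergodic measures of monotone random maps of the line lie on graphs, cf. Arnold (1998).

## Conclusions and Future Work

The absence of groups makes a cascade large only on highly repetitive inputs. This bears on experiments: success on long random strings does not by itself show that a network implements a group, whereas a short repeated string can show that it does not.

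Our bounds leave two gaps. For constant $k\ge5$, the cost on the hardest distribution lies between $\log T$ and $\log^2T$. The two bounds of Theorem 6 differ by a factor of $\sqrt{\log T}$. We have also not addressed whether training finds pipelines. Constructive methods are natural candidates, since appending stages extends the working length without changing the earlier neurons.

# Appendix

## Proofs for Section 'Our Framework'

### Proof of Lemma 1

(a) The trajectory of the first $i-1$ components is determined by the string and their starting values. Hence so is the sequence of commands given to component $i$. A composition of commands is a command.

(b) By induction, the first $j-1$ components are at a fixed point after $j-1$ applications of $f$. By (a), every further application gives component $j$ the same command. Commands are idempotent, so one more application reaches a fixed point. ∎

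### Proof of Lemma 2

The token received by a stage is a function of the letter and of the registers of earlier stages. So the pipeline is a sequence of registers, and hence a cascade.

Let $c_i$ and $c_i'$ be the contents of stage $i$ before and after a letter $a$. Let $y$ be the token emitted by the last stage, stage $n$. Applying Definition 2 to stages $1,\dots,n$ in turn gives
$$c_n\cdots c_1\cdot\eta(a)=y\cdot c_n'\cdots c_1'.$$
If the last stage emits nothing, then by induction $c_n\cdots c_1$ is the image under $\eta$ of the prefix read so far. This determines the state of $A$, to which the output function applies $\theta$. ∎

### Proof of Lemma 3

Every update uses only the received token, the coin, and earlier registers. For delays and mergers, take the content to be the stored token, or 1 if there is none. The identity of Definition 2 is then immediate.

In a merger, a token with coin 0 waits for the next token. It is multiplied with that token if the next coin is 1, and emitted alone otherwise. A token with coin 1 that finds the merger empty is emitted alone.

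In a counter, the bits always have the form $1^n0^{r-n}$, where $n$ is the minimum of $r$ and the length of the current run. The identity of Definition 2 reads as follows:

- $Y^n\cdot y=Y^n\cdot y$ when a new run starts;
- $Y^n\cdot Y=1\cdot Y^{n+1}$ when the run continues and $n<r$;
- $Y^r\cdot Y=Y\cdot Y^r$ when the run continues and $n=r$.

This also gives the stated stream.

In each stage, the emitted tokens are the products of consecutive non-empty groups that partition a prefix of the received stream. The last claim follows by induction along the pipeline. ∎

## Proofs for Section 'Unpredictable Inputs'

### Proof of Theorem 1

(a) Take $M=M_A$ and $\eta=\tau$. Use $n$ pairs, each a delay followed by a merger, for a total of $2mn$ components. At step $t$, every merger uses the coin $\kappa(a_t)$.

Let $N_i'$ and $N_i$ count the tokens received and emitted by merger $i$ in the first $T$ steps, and let $N_0=T$. Then $N_i'\le N_{i-1}$.

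Whether merger $i$ receives a token at step $t$, and whether it is empty beforehand, are determined by $a_1\cdots a_{t-1}$. After an arrival it is full if the coin is 0 and empty if the coin is 1. So each arrival switches it between empty and full with conditional probability at least $\delta$. Summing over $t$, the expected number of switches is at least $\delta\,\mathbb EN_i'$.

The merger starts empty, so at least half of its switches go from empty to full. At each of these, a token arrives and none is emitted. A merger emits only on arrivals, and therefore
$$\mathbb EN_i\le(1-\delta/2)\,\mathbb EN_i'\le(1-\delta/2)\,\mathbb EN_{i-1}.$$
Thus $\Pr[N_n\ge1]\le\mathbb EN_n\le\epsilon$, and Lemma 2 applies.

(b) Consider a cascade with $d$ components, and let $s=d+2$. By Lemma 1, it is in the same state after $xa^d$ and $xa^{d+1}$. It therefore gives the same output on $xa^{d+1}$ and $xa^{d+2}$, and so it fails on every string containing $a^s$.

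Split the input into blocks of length $s$. Since $1-\delta\ge4^{-\delta}$ for $\delta\le1/2$, the probability of success is at most $\exp(-\lfloor T/s\rfloor4^{-\delta s})$. If $s\le\log T/(4\delta)$, then $4^{-\delta s}\ge T^{-1/2}$ and $T/s\ge4T^{3/4}/\log T$. So this probability tends to zero. ∎

### Proof of Theorem 2

Let $q$ be periodic, as witnessed by $u$, and consider a cascade with $d$ components. The states $q\cdot u^d$ and $q\cdot u^{d+1}$ are consecutive on a cycle of length at least two, so they differ. As $A$ is canonical, some non-empty string $v$ with $|v|\le|Q|$ gives different last outputs from them. Lemma 1 then yields:

$(*)$ If $x$ leads $A$ to $q$, the cascade errs on $xu^dv$ or on $xu^{d+1}v$.

(a) If there is a periodic state, $(*)$ gives $d=\Omega(T)$. A shift register that stores the whole input gives $O(T)$. If there is none, Fact 1 applies.

(b) Suppose $q$ is also essential, and fix $x_0$ leading to $q$. The input starts with $x_0$ with probability $c=|\Sigma|^{-|x_0|}$. After any prefix that extends $x_0$, the state $q$ can be reached in fewer than $|Q|$ steps. By $(*)$, some continuation of length $L=2|Q|+(d+1)|u|$ then contains an error. So the probability of failure is at least
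$$c\left(1-(1-|\Sigma|^{-L})^{\lfloor(T-|x_0|)/L\rfloor}\right).$$
For $\epsilon\le c/2$ this forces $L=\Omega(\log T)$, and hence $d=\Omega(\log T)$. Theorem 1 gives the matching upper bound.

Now suppose no essential state is periodic. The essential states are closed under transitions, and some essential state is reachable from every state. So there is an $n$, independent of $T$, such that the state after $n$ random letters is essential with probability at least $1-\epsilon$.

Define an automaton that memorises its input during the first $n$ steps, producing the outputs of $A$. At step $n$ it moves to the current state of $A$ if that state is essential, and continues as $A$. Otherwise it moves to a sink. It has no periodic state, so Fact 1 gives a cascade whose size is independent of $T$. ∎

## Proofs for Section 'Inputs without High Powers'

### Proof of Lemma 4

The bound on the number of tokens follows from Lemma 3. For the runs, assume $R\ge1$. At most $N/r$ runs are longer than $r$.

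Divide the output of the counter into *pieces* as follows. Each closing token is a piece. The first overflow token of a run is a piece. The other overflow tokens of that run, if any, form one piece. Every piece consists of equal tokens, and there are at most $R-1+2N/r$ pieces.

Tokens that come from the same run have the same base, and hence the same coin. So the merger can only join the closing token of a run with the first token emitted for the next run. Both are pieces of length one. The merged pairs are disjoint, so each merge lowers the number of pieces by one.

For $1\le i\le R-2$, the counter has emitted tokens for both run $i$ and run $i+1$. Their bases differ, so their coins are $(0,1)$ with probability $1/4$.

The number of emitted runs is at most the final number of pieces. Its expectation is therefore at most
$$R-1+\frac{2N}r-\frac{R-2}4\le\frac34R+\frac{2N}r.\qquad∎$$

### Proof of Theorem 3

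*Tokens.* Let $p$ be the least prime above $\max(|\Sigma|,2T^5/\epsilon)$, and choose $\zeta\in\mathbb F_p$ uniformly. Let $M$ be the product of $M_A$ with the monoid of affine maps of $\mathbb F_p$. Let $\eta$ pair $\tau$ with the fingerprint morphism. Then $\beta=O(m+\lambda)$.

*Construction.* Set
$$r=9\lceil\sqrt k\rceil,\qquad J=\lceil\log_{4/3}r\rceil,\qquad S=\left\lceil\frac{2\log(2T/\epsilon)}{\log k}\right\rceil.$$
A *level* consists of $J$ rounds of capacity $r$, followed by one counter of capacity $k$. The pipeline has $S$ levels. The functions $g$ of all rounds are independent of each other and of $\zeta$.

A level has $J(2\beta+r)+\beta+k=O(\beta\log k+k)$ components. Since $k\le T+1$, we have $S=O(\lambda/\log k)$. This gives the stated size.

*Correctness.* Fix a $k$-power-free string $w$ of length at most $T$. It has at most $T^2$ non-empty factors. So the probability that two distinct ones share a fingerprint is at most $T^5/p\le\epsilon/2$. Fix any $\zeta$ for which this does not happen.

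By Lemma 3, any $k$ equal consecutive tokens would come from $k$ equal consecutive non-empty factors of $w$. Hence, for all choices of the functions $g$, every run in every stream is shorter than $k$.

Condition on the stream entering a level, and let it have $N$ tokens. Let $R_j$ be the number of runs after $j$ rounds of the level, so that $R_0\le N$. The stream entering a round is independent of that round's $g$. Lemma 4 therefore gives $\mathbb ER_j\le\frac34\mathbb ER_{j-1}+2N/r$, and so
$$\mathbb ER_J\le(3/4)^JN+\frac{8N}r\le\frac{9N}r\le\frac N{\sqrt k}.$$
The counter of capacity $k$ never overflows, so the level emits at most $R_J$ tokens.

The expected number of tokens leaving the last level is thus at most $Tk^{-S/2}\le\epsilon/2$. By Lemma 2, the total probability of failure on $w$ is at most $\epsilon$.

Finally, average over $w$ drawn from $P$. Some choice of $\zeta$ and of the functions $g$ fails with $P$-probability at most $\epsilon$. ∎

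### Proof of Theorem 4

If $T<k^3$, take the string $a^{k-1}$. As in the proof of Theorem 1(b), it requires at least $k-2\ge3k/25$ components, which suffices.

Now assume $T\ge k^3$. Let $e=k-4\ge1$, and define the substitution
$$\sigma(a)=a^eb,\qquad\sigma(b)=a^{e+1}b.$$
Call these two strings *blocks*. Each $\sigma^j(a)$ is a prefix of the next, so they converge to an infinite string $W=W_1W_2\cdots$ with $\sigma(W)=W$. It contains neither $bb$ nor $a^{e+2}$. We use the prefix of $W$ of length $T$.

**Claim 1.** *No $\sigma^j(a)$ has a factor with a period $\rho\ge1$ and length $k\rho-2$. In particular, $W$ is $k$-power-free.*

This is clear for $j=0$. Suppose $v$ is such a factor of $\sigma^{j+1}(a)$. Then $v$ is $u^k$ without its last two letters, where $|u|=\rho$. Let $\rho'$ be the number of $b$'s in $u$. We have $\rho'\ge1$, since otherwise $v$ contains $a^{e+2}$.

The two missing letters are not $bb$, because they also end $u^2$, which is a prefix of $v$. So $v$ contains at least $k\rho'-1$ letters $b$. Consecutive $b$'s delimit complete blocks, and these are the image of a factor $v'$ of $\sigma^j(a)$ with $|v'|\ge k\rho'-2$.

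In $v$, the $(i+\rho')$-th $b$ lies $\rho$ positions after the $i$-th. So the lengths of these blocks have period $\rho'$, and hence so does $v'$. This contradicts the claim for $j$.

**Claim 2.** *Let $j\ge1$, and let $c_1c_2\cdots$ be any infinite string over $\{a,b\}$. A cascade with at most $je$ components, started in any state, is in the same state after $\sigma^j(c_1\cdots c_n)$ for all $n\ge e+j-1$.*

Add idle components so that there are exactly $je$. By Lemma 1(b), the two blocks act identically on the first $e$ components. By the same lemma, after $e$ blocks these components are in a state that both blocks fix. This proves the case $j=1$.

For $j\ge2$, the string $\sigma^j(c_1)$ consists of more than $e$ blocks. From its end onwards, the first $e$ components have the same values at all block boundaries. By Lemma 1(a), the other $(j-1)e$ components, observed at these boundaries, form a cascade that reads each block $\sigma(c)$ as the letter $c$. That cascade reads $\sigma^{j-1}(c_2c_3\cdots)$, and the inductive hypothesis applies when $n-1\ge e+j-2$. The claim follows.

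**Conclusion.** The matrix of letter counts of $\sigma$ has determinant $-1$, so that of $\sigma^j$ has odd determinant. Hence $\sigma^j(c)$ has an odd number of $a$'s for some letter $c$. Both letters occur among any $e+2$ consecutive letters of $W$. So $W_{n+1}=c$ for some $n$ with $e+j-1\le n\le2e+j$.

The prefixes $\sigma^j(W_1\cdots W_n)$ and $\sigma^j(W_1\cdots W_{n+1})$ of $W$ have different parities, and both are followed by $a$. By Claim 2, they take a cascade with at most $je$ components to the same state. Such a cascade therefore errs within the first
$$(2e+j+1)(e+2)^j+1\le k^{2j+1}$$
letters.

Take $j=\lfloor(\log_kT-1)/2\rfloor$, so that $k^{2j+1}\le T$. Since $T\ge k^3$, we have $j\ge\frac15\log_kT$. Together with $e\ge k/5$, this gives the bound. ∎

## Proofs for Section 'Arbitrary Inputs'

### Proof of Theorem 5

(a) We have $k\le T+1$. Apply Theorem 3 to $P$ conditioned on the $k$-power-free strings. The other strings have probability at most $\epsilon$.

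(b) Assume $k\ge3$, as otherwise there is nothing to prove. Suppose that for each of the given primes $p$, some cascade with at most $k-3$ components tracks the length modulo $p$ with failure probability at most $\epsilon/2$.

By the minimality of $k$, with probability greater than $\epsilon$ the input has a prefix $xu^{k-1}$ with $u$ non-empty. By Lemma 1, each cascade is in the same state after $xu^{k-3}$ and $xu^{k-2}$. Both prefixes are followed by the first letter of $u$. So the cascade for $p$ fails unless $p$ divides $|u|$.

At most $\log T$ primes divide $|u|$. Hence at least half of the cascades fail on each such input. Their average failure probability then exceeds $\epsilon/2$, a contradiction. ∎

## Proofs for Section 'Necessary Conditions for Small Cascades'

### Proof of Theorem 6

*Upper bound.* Let $L=\lceil\sqrt{T\log T}\rceil$. The cascade begins with a shift register, the *window*, which holds the last $(k+1)L$ letters and is initially filled with blanks.

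Time $t$ refers to the configuration after $t$ letters. Let $v_t$ be the last $kL$ symbols at time $t$, all blank if $t\le0$. The window at time $t$ contains $v_t,\dots,v_{t-L}$.

For $t\ge1$ and $1\le s\le L$, we have $v_t\ne v_{t-s}$. Indeed, if $v_{t-s}$ contains blanks, then $v_t$ contains fewer. Otherwise, equality would give a factor with period $s$ and length $kL+s$, which contains a $k$-th power.

Treat the blank as a letter, and let $p$ be the least prime above $\max(kL^2,|\Sigma|+1)$. Then some $\zeta_t\in\mathbb F_p$ gives $v_t$ a fingerprint different from those of $v_{t-1},\dots,v_{t-L}$. The least such $\zeta_t$ is a function of the window.

After the window come $\lfloor T/L\rfloor$ sections, each a flag, initially off, followed by a register. When a section is *triggered*, its flag is set. If the flag was off, its register is also overwritten with $\zeta_t$, the fingerprint $H_{\zeta_t}(v_t)$, and the state of $A$ at time $t$. Here $t$ is the time of the triggering configuration.

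Section 1 is triggered when the window holds exactly $L$ non-blank symbols. Section $j+1$ is triggered when flag $j$ is on and the oldest $kL$ symbols of the window match the fingerprint stored in section $j$.

Suppose section $j$ is first triggered at time $t$. At times $t+1,\dots,t+L$, the oldest symbols are $v_{t+1-L},\dots,v_t$. So section $j+1$ is first triggered at time $t+L$. The state it must store is determined by section $j$ and the last $L$ letters. For section 1, it is determined by the window alone.

It remains to recover the state of $A$ at an arbitrary time $t'<T$. If no flag is on, the window holds the whole input. Otherwise the last flagged section was first triggered at a time $t$ with $t<t'\le t+L$. Then $t'-t$ is the largest $s\le L$ for which $v_{t'-s}$ matches its fingerprint. The stored state and the last $s$ letters give the current state.

The size is $O(L+(T/L)\log T)=O(\sqrt{T\log T})$.

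*Lower bound.* Let $\Sigma=\{\#\}\cup\{0,1\}^2$, and let $F$ count the letters $\#$ modulo two. A cascade with no components fails on $\#\#$, so consider one with $d\ge1$ components.

A *block* is $\#$ followed by $3d$ pairs whose first coordinates spell a prefix of the Thue–Morse string, which is cube-free (Lothaire 1983). The second coordinates are free, so there are $8^d$ blocks. Let $B_0$ be the set of all of them.

We construct sets $B_0\supseteq\dots\supseteq B_d$ with $|B_i|\ge8^d/3^i$, and distinct blocks $u_i\in B_i$, with the following property: after $u_1\cdots u_i$, the first $i$ components are in a state fixed by every block of $B_i$.

From that state, each block of $B_i$ gives component $i+1$ one of three commands, by Lemma 1(a). Let $B_{i+1}$ be the largest of the three classes, and let $u_{i+1}$ be an unused block in it. One exists because $(8/3)^d\ge d+1$. The property is preserved because commands are idempotent.

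Finally, choose an unused $u_{d+1}\in B_d$. The state is the same after $u_1\cdots u_d$ and after $u_1\cdots u_{d+1}$. So the cascade fails on $w=u_1\cdots u_{d+1}\#$, whose length is at most $3(d+1)^2$.

We show that $w$ is cube-free, and hence $k$-power-free. A cube without $\#$ would give a cube in the Thue–Morse string. If a cube $v^3$ contains $\#$, then $|v|$ is a multiple of the block length. The block at the first $\#$ of $v^3$ and the block $|v|$ positions later both lie within $v^3$. They are therefore equal, although the $u_i$ are distinct.

So a cascade that is correct up to length $T$ satisfies $3(d+1)^2>T$. ∎

### Proof of Theorem 7

Almost every input is normal, meaning that every string of length $n$ occurs with limiting frequency $2^{-n}$. Fix a normal input, and suppose the averages converge to a non-zero value along a subsequence.

*A stationary process.* Extend $(a_t,x_t,\chi_t)_{t\ge1}$ arbitrarily to all $t\in\mathbb Z$. This gives a point of the compact space $(\{a,b\}\times[-1,1]^d\times\{\pm1\})^{\mathbb Z}$. Along a further subsequence, the empirical measures of its first $T$ shifts converge weakly to a shift-invariant measure. Under this measure:

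- the letters are independent and uniform, by normality;
- the update equations for $x_t$ and $\chi_t$ hold almost surely, since each is a closed condition that fails for only finitely many shifts;
- $\mathbb E[h(x_{-1},a_0)\chi_0]\ne0$, by continuity of $h$.

The law of the letters is ergodic, so almost every ergodic component retains the first two properties. A set of components of positive measure retains the third. We may therefore assume that the measure is ergodic. Let $\mathcal A$ be the $\sigma$-field generated by all the letters.

*The states are $\mathcal A$-measurable.* Assume this for the neurons before neuron $i$, and let $\xi_t$ be the state of neuron $i$. Then $\xi_{t+1}=f_t(\xi_t)$, where $f_t$ is an $\mathcal A$-measurable non-decreasing map.

Let $G_t$ be the conditional distribution function of $\xi_t$ given $\mathcal A$, and let $U_t=G_t(\xi_t)$. Monotonicity gives $G_{t+1}(f_t(y))\ge G_t(y)$ for all $y$, so $U_{t+1}\ge U_t$. The variable $U_{t+1}$ is the shift of $U_t$, so they have the same law and are equal almost surely. By ergodicity, they equal a constant $c$.

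Every random variable $\xi$ with distribution function $G$ satisfies $\Pr[G(\xi)\le c]\le c$. Applying this conditionally on $\mathcal A$ gives $c=1$. So $\xi_t$ is almost surely the maximum of the support of its conditional law, which is $\mathcal A$-measurable.

*The parity is uncorrelated with $\mathcal A$.* Let $g_t=\mathbb E[\chi_t\mid\mathcal A]$, which is the $t$-th shift of $g_0$. Let $s_t=\pm1$ be the parity of the letters at positions $1,\dots,t$. Then $g_t=s_tg_0$, so
$$\mathbb E[g_0^2]=\mathbb E[s_tg_0g_t].$$

Let $g'$ be the conditional expectation of $g_0$ given the letters at positions $-n,\dots,n$, and let $g_t'$ be its $t$-th shift. For $t=2n+2$, the letter at position $n+1$ enters $s_tg'g_t'$ only through $s_t$. Hence $\mathbb E[s_tg'g_t']=0$.

All these variables are bounded by 1 in absolute value, so $\mathbb E[g_0^2]\le2\,\mathbb E|g_0-g'|$. The right-hand side tends to zero as $n\to\infty$, by martingale convergence. Thus $g_0=0$.

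Since $h(x_{-1},a_0)$ is $\mathcal A$-measurable, we obtain $\mathbb E[h(x_{-1},a_0)\chi_0]=\mathbb E[h(x_{-1},a_0)g_0]=0$, a contradiction. ∎
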